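# The Price of Stability in False Discovery Rate Control

Claude

*Autonomous unpublished manuscript*

## Abstract

A list of discoveries is hard to trust if it changes when a few observations are dropped. We determine the worst-case cost of preventing this under false discovery rate (FDR) control. Consider $n$ i.i.d. observations, $p\ge2$ features, and any base selection procedure that uses $m<n$ observations. We construct a wrapper with exactly the same FDR, power and distribution of the number of discoveries as the base procedure. On every dataset, deleting $d\le n-m$ observations at random changes its output by
$$O\Big(\sqrt{d\log p/(n-m)}+\sqrt{p\log p/M}\Big)$$
in expected Jaccard distance, where $M$ is the number of base runs. The two analyses share a random seed, and all guarantees average over it. Nothing is assumed about the signals, the dependence among features or the number of discoveries. The first term is optimal. For $m\ge n/2$ and FDR level $q\le1/5$, we construct a model in which every valid procedure that makes a discovery at least half as often as the base procedure has instability at least $c_q\min\{1,\sqrt{d\log p/(n-m)}\}$. In this range, stability at a small tolerance $\varepsilon$ therefore costs of order $d\log p/\varepsilon^2$ additional observations.

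## 1 Introduction

Statistical findings should survive small changes in the way they were obtained (Yu, 2013). A list of selected variables can fail this test in two ways. It may change when a randomized algorithm is run again. It may also change when a few observations are removed, for instance because they fail quality control. The second failure affects deterministic methods too.

We study both failures for procedures that control the FDR (Benjamini and Hochberg, 1995). For a selection set $R\subseteq[p]=\{1,\dots,p\}$ and a set $N$ of null features,
$$FDP(R)=\frac{|R\cap N|}{|R|\vee1},\qquad FDR(R)=\mathbb E\,FDP(R).$$
Model-X knockoffs (Candès et al., 2018) and data splitting (Dai et al., 2023) control this rate with randomized algorithms. Ren and Barber (2024) aggregate knockoff runs through e-values, which preserves validity but can lose power. Xu and Ramdas (2023) and Bose and Bartroff (2026) use randomization to gain power from e-values. Ramdas (2026) pools runs with no change in the error rate, but reports fractional allocations instead of a set.

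The FDR Stabilizer of Sun, Cai and Zhong (2025) is our starting point. It aims at a single wrapper that keeps the FDR and power of any base procedure while making its output stable. Its asymptotic FDR and power guarantees require nulls and signals to be ranked almost perfectly. Its stability theorem concerns reruns on fixed data and depends on gaps that can be arbitrarily small. Its authors also propose combining it with subsampling.

Subsampling is the basis of stability selection (Meinshausen and Bühlmann, 2010). Soloff, Barber and Willett (2024a,b) proved that it stabilizes bounded scalar and vector outputs under deletion of one observation, with no assumptions on the data. Adrian, Soloff and Willett (2024) extend this to model selection by returning several candidate models, without FDR control. Sun and Melikechi (2026) study reproducibility across independent datasets; their main guarantee for bagged selection depends on the distance of the selection probabilities from a threshold. Chakraborty, Luo and Barber (2026) study trade-offs between stability and accuracy in estimation. To our knowledge, no earlier method returns one selection set with exact preservation of FDR and power together with assumption-free stability.

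In this paper we give such a method, the *Coupled Stabilizer*, and prove that its rate is optimal. First, it has exactly the FDR and power of the base procedure run on $m$ of the $n$ i.i.d. observations, for any number of runs. With a tuning parameter $\ell\ge1$, it also reproduces the distribution of the FDP to accuracy $O(\ell^{-1/2})$. Second, when the seed is shared and there are enough runs, it is stable under reruns and random deletions on every dataset. For fixed $\ell$, the deletion rate is $\sqrt{d\log p/(n-m)}$, however long the list is. Third, for $m\ge n/2$ and $q\le1/5$, we prove a matching worst-case lower bound. It holds for all procedures, including those that know the model and make a discovery only half as often as the base procedure.

Several tools come from earlier work. Shared seeds and correlated sampling are standard in replicable learning (Impagliazzo et al., 2022; Bun et al., 2023). The rounding scheme in Section 2.2 is quoted from the literature. Conditioning on a few sampled discoveries resembles the correlation rounding of Raghavendra and Tan (2012). The lower bound uses the fingerprinting method of differential privacy (Bun, Ullman and Vadhan, 2014; Steinke and Ullman, 2017) and additive secret sharing.

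Section 2 gives the setting, Section 3 the method, and Section 4 the theorems. Section 5 discusses their limits. Proofs are in the Supplementary Material.

## 2 Model Settings and Backgrounds

The data are $D=(Z_1,\dots,Z_n)$, and there are $p\ge2$ hypotheses. Statements about FDR and power assume that the $Z_i$ are i.i.d. from a distribution $P$ with null set $N=N(P)$. The power of $R$ is $\mathbb E|R\setminus N|/\{(p-|N|)\vee1\}$.

The *base procedure* is any measurable, possibly randomized rule that maps $m<n$ observations to a subset of $[p]$. A *run* applies it to a uniformly random ordered $m$-tuple of observations, drawn without replacement. We write $\hat S^{\rm base}$ for the output of a run and $\mu_D$ for its law given $D$. For i.i.d. data, $\hat S^{\rm base}$ is distributed as the base output on a sample of size $m$.

### 2.1 Stability of a selection set

We compare sets by the Jaccard distance $\rho(A,B)=|A\triangle B|/|A\cup B|$, with $\rho(\emptyset,\emptyset)=0$. Let $T$ be a uniformly random $d$-subset of $[n]$, and let $D_{-T}$ be the data without the observations in $T$. For a procedure $R(D,\omega)$ with a seed $\omega$ independent of the data, define
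$$\mathrm{Ins}_d(R;D)=\mathbb E\,\rho\big(R(D,\omega),R(D_{-T},\omega)\big).$$
The expectation is over $T$, the seed, and any further randomness in the two analyses. As in Soloff, Barber and Willett (2024b), the dataset is fixed and the seed is shared.

Fixing the seed of the base procedure does not make it stable, since its output can still react strongly to the data. Removing all randomness does not help either. Take binary observations and a deterministic, order-invariant rule. Suppose it returns $\emptyset$ when at most $n/4$ observations are ones, and $\{1\}$ when at least $3n/4$ are. Its decision on feature 1 changes between some counts $y$ and $y+1$ in this range. From either dataset, at least a quarter of the single deletions lead to $y$ ones among $n-1$ observations. Hence, if the output is always $\emptyset$ or $\{1\}$, one of the two datasets has $\mathrm{Ins}_1\ge1/4$.

### 2.2 Correlated rounding

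Let $\Delta_k=\{x\in[0,1]^p:\sum_jx_j=k\}$. We use the following result.

**Fact 1** (Anari, Haqi and Ma, 2026; Cesari and Colomboni, 2026). *There is an absolute constant $C_0$ such that, for all $p$ and $k$, there is a random map $A_k$ from $\Delta_k$ to the $k$-subsets of $[p]$ with two properties.*

1. *$A_k(x)$ has the maximum-entropy law on $k$-subsets subject to $\mathbb P(j\in A_k(x))=x_j$ for all $j$.*
2. *$\mathbb E|A_k(x)\triangle A_k(y)|\le C_0\|x-y\|_1$ for all $x,y\in\Delta_k$.*

The map visits the coordinates in a random order and includes each one when a uniform variable falls below its conditional inclusion probability. The order and the uniform variables are the same for all $x$. Anari, Haqi and Ma proposed this scheme and proved property 2 under a covariance conjecture. Cesari and Colomboni (2026, Corollary 1.4) prove it unconditionally.

The law in property 1 is that of independent Bernoulli variables conditioned on their sum, so it is strongly Rayleigh (Borcea, Brändén and Liggett, 2009). Consequently, for every fixed $N$, the count $|A_k(x)\cap N|$ is distributed as a sum of at most $k$ independent Bernoulli variables.

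## 3 Methodology: Coupled Stabilizer

### 3.1 The sketch of a run

A list of $k$ features can carry about $k\log p$ units of information about which observations were left out of the subsample. Applying correlated sampling to whole lists therefore gives a bound that deteriorates with $k$. However, FDR and power depend on a random list only through the joint law of its size and one randomly chosen member. This pair carries only $O(\log p)$ units of information. We build the output from that joint law.

Fix an integer $\ell\ge0$; the default is $\ell=0$. Let $\mu$ be a law on subsets of $[p]$ and let $S\sim\mu$. The *sketch* of $S$ is $V=(K,W)$, where $K=|S|$ and $W$ is a uniformly random subset of $S$ of size $\ell\wedge K$. For $v=(k,w)$ of positive probability, put
$$\pi_\mu(v)=\mathbb P(V=v),\qquad x_\mu(v)=\big(\mathbb P(j\in S\mid V=v)\big)_{j\in[p]}\in\Delta_k .$$
Given $S$, draw $J$ uniformly from $S$ and independently of $W$, with $J=0$ if $S$ is empty. Let $Q_\mu$ be the law of $(V,J)$.

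### 3.2 Coupled Stabilizer and examples

The seed $\omega$ consists of independent standard exponential variables $E_v$, one for each possible sketch, and independent rounding maps $A_0,\dots,A_p$. Define
$$V_\mu=\arg\min_{v:\,\pi_\mu(v)>0}\frac{E_v}{\pi_\mu(v)}=(K_\mu,W_\mu),\qquad \Psi(\mu;\omega)=A_{K_\mu}\big(x_\mu(V_\mu)\big).$$
The first step is correlated sampling in the sense of Kleinberg and Tardos (2002).

**Algorithm 1** (Coupled Stabilizer).

*Input:* data $D$, a base procedure on $m$ observations, the number of runs $M$, the parameter $\ell$, and the seed $\omega$.

1. Perform $M$ runs, independently of one another and of $\omega$ given $D$.
2. Let $\hat\mu$ be the empirical law of the $M$ selected sets.
3. Return $\hat S^{\rm stab}=\Psi(\hat\mu;\omega)$.

We allow $M=\infty$, meaning $\hat\mu=\mu_D$. The same $m$ is used on $D$ and on $D_{-T}$.

For $\ell=0$, the algorithm draws a size $k$ from the observed list sizes. It then computes the selection frequencies among the runs of size $k$ and rounds them to a set of size $k$. The FDR Stabilizer instead takes the average size and the top-ranked features. The next lemma shows that our two steps are continuous in $Q_\mu$. Put $C_1=2+4C_0$.

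**Lemma 1.** *For all $\mu$ and $\mu'$,*
$$\mathbb E_\omega\,\rho\big(\Psi(\mu;\omega),\Psi(\mu';\omega)\big)\le C_1\,\mathrm{TV}(Q_\mu,Q_{\mu'}).$$

**Example 1: Coupled Stabilizer + knockoffs.** Each run applies the Model-X knockoff+ filter to $m$ rows. When the knockoffs are valid, the output has finite-sample FDR at most $q$ and the power of the filter on $m$ rows.

**Example 2: Coupled Stabilizer + data splitting.** Each run splits its $m$ rows and thresholds the mirror statistics. Any asymptotic FDR guarantee for a single split passes to the output, with no condition on the ranking.

**Example 3: Coupled Stabilizer + FDP control.** Suppose the base procedure satisfies $\mathbb P(FDP>q)\le\alpha$. By Theorem 1, the output satisfies $\mathbb P(FDP>q+\eta)\le\alpha+e^{-2\ell\eta^2/5}$ for every $\eta>0$.

## 4 Theoretical Properties

We first show that the wrapper preserves the error rate and power, then that it is stable, and finally that its rate cannot be improved.

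**Theorem 1.** *Let $\ell\ge0$ and $1\le M\le\infty$.*

1. *For every dataset $D$, every $k$ and every $j\in[p]$,*
$$\mathbb P(|\hat S^{\rm stab}|=k,\ j\in\hat S^{\rm stab}\mid D)=\mathbb P(|\hat S^{\rm base}|=k,\ j\in\hat S^{\rm base}\mid D).$$
*In particular, the two procedures have the same FDR, power, selection probabilities and law of the number of discoveries.*

2. *Given $D$, they can be coupled so that $|\hat S^{\rm stab}|=|\hat S^{\rm base}|$ and, for every null set, every $\eta>0$ and either sign,*
$$\mathbb P\big(\pm\{FDP(\hat S^{\rm stab})-FDP(\hat S^{\rm base})\}>\eta\mid D\big)\le e^{-2\ell\eta^2/5}.$$

**Theorem 2.** *For every base procedure, every dataset $D$ and every $0\le d\le n-m$,*
$$\mathrm{Ins}_d(\hat S^{\rm stab};D)\le C_1\left\{\sqrt{\frac{(\ell+2)\,d\log(p+1)}{2(n-m)}}+\sqrt{\frac{2p^{\ell+1}\log(ep)}{M}}\right\}.$$
*The two analyses share $\omega$. Their runs may be drawn afresh.*

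The first term measures the effect of changing the data. It involves $n$ only through the number $n-m$ of observations left out of each run. The second term is Monte Carlo error. Taking $d=0$ gives stability under reruns with no gap condition.

**Remark 1.** For $\ell=0$, the dependence of $M$ on $p$ is optimal up to the logarithm. Suppose that each run returns a uniformly random singleton, and consider any rule that reports a nonempty set of features seen in its runs. Each feature reported by one analyst appears in a second analyst's independent runs with probability at most $M/p$. The expected Jaccard distance between their reports is therefore at least $1-M/p$, even with a shared seed.

**Theorem 3.** *For every $q\in(0,1/5]$ there is a constant $c_q>0$ with the following property. Let $p\ge2$, $n/2\le m<n$ and $1\le d<n$. There are a model $\mathcal P$ for i.i.d. observations and a base procedure on $m$ observations, with FDR at most $q$ throughout $\mathcal P$, such that the following holds. If the output of a procedure $R$ on $n$ observations satisfies*
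$$FDR_P(R)\le q,\qquad \mathbb P_P(R\ne\emptyset)\ge\tfrac12\,\mathbb P_P(\hat S^{\rm base}\neq\emptyset)\qquad\text{for all }P\in\mathcal P,\tag{1}$$
*then*
$$\sup_{P\in\mathcal P}\mathbb E_P\,\mathrm{Ins}_d(R;D)\ge c_q\min\left\{1,\sqrt{\frac{d\log p}{n-m}}\right\}.$$

The procedure $R$ need not be a wrapper. It may know $\mathcal P$, use any seed, and behave arbitrarily on $n-d$ observations. The Coupled Stabilizer satisfies (1) by Theorem 1, so the two rates match.

**Corollary 1.** *Let $d\ge1$ and $0<\varepsilon<1$. There is an absolute constant $C$ for which the following hold.*

1. *If $n-m\ge Cd\log p/\varepsilon^2$ and $M\ge Cp\log p/\varepsilon^2$, then the Coupled Stabilizer with $\ell=0$ has $\mathrm{Ins}_d\le\varepsilon$ for every base procedure and every dataset.*
2. *Suppose $q\le1/5$, $\varepsilon<c_q$, $m\ge n/2$, $d<n$ and $n-m<c_q^2d\log p/\varepsilon^2$. Then, in the model of Theorem 3, no procedure satisfying (1) has $\mathrm{Ins}_d\le\varepsilon$ on every dataset.*
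3. *If $d\log p=o(n)$, one can choose $m=(1-o(1))n$, $\ell$ and a finite $M$ so that $\mathrm{Ins}_d\to0$ uniformly over base procedures and datasets. The FDR and power are exactly those of the base procedure, and the coupled FDPs differ by $o_{\mathbb P}(1)$.*

## 5 Discussion

Any selection procedure can be made stable under random deletions with no change in FDR or power. The statistical cost is that each run leaves out of order $d\log p/\varepsilon^2$ observations, and in the range of Theorem 3 this cost is unavoidable in the worst case.

The guarantees have several limits. They average over a seed, which must be chosen independently of the data. With independent seeds and runs, two outputs have the same expected symmetric difference as two base runs, so the method is not a derandomization. Adversarial deletions are not covered. The number of runs in our bound grows like $p^{\ell+1}\log p$. We have not optimized the constants and report no numerical experiments.

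The model in Theorem 3 is artificial when $n-m$ is much smaller than $n$, and particular models may allow a lower cost. That theorem also measures power by the probability of making a discovery. It does not exclude a better rate if one asks only for average power up to an additive error.

## Supplementary Material

### S1 Proofs of Lemma 1 and Theorem 1

**Proof of Lemma 1.** Write $\pi,\pi'$ for the two sketch laws, $V,V'$ for the sampled sketches, and $t=\mathrm{TV}(\pi,\pi')$. The exponential race gives $V\sim\pi$ and $V'\sim\pi'$. If $\pi(v)\pi'(v)>0$, then
$$\mathbb P(V=V'=v)=\Big\{\sum_{u}\max\Big(\frac{\pi(u)}{\pi(v)},\frac{\pi'(u)}{\pi'(v)}\Big)\Big\}^{-1}\ge\frac{\pi(v)\wedge\pi'(v)}{1+t}.$$
Summing over $v$ gives $\mathbb P(V\ne V')\le2t$.

Let $y_v,y'_v$ be the conditional laws of $J$ given $v=(k,w)$. For $k\ge1$ they equal $x_\mu(v)/k$ and $x_{\mu'}(v)/k$. On the event $V=V'=v$, Fact 1 bounds the expected Jaccard distance by $C_0\|y_v-y_v'\|_1$. For $k=0$, both outputs are empty. Since $\mathbb P(V=V'=v)\le\pi(v)\wedge\pi'(v)$,
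$$\mathbb E\rho\le2t+C_0\sum_v\{\pi(v)\wedge\pi'(v)\}\,\|y_v-y'_v\|_1 .$$
Each summand is at most $\|\pi(v)y_v-\pi'(v)y'_v\|_1+|\pi(v)-\pi'(v)|$. The sum is therefore at most $2\,\mathrm{TV}(Q_\mu,Q_{\mu'})+2t$. Finally, $t\le\mathrm{TV}(Q_\mu,Q_{\mu'})$. ∎

**Proof of Theorem 1.** Condition on $D$ and $\hat\mu$, and let $V=V_{\hat\mu}=(K,W)$. Draw $S$ from the conditional law of a set under $\hat\mu$ given that its sketch is $V$, independently of the rounding maps. Then $S\sim\hat\mu$ and $V$ is a sketch of $S$. Since $\mathbb E(\hat\mu\mid D)=\mu_D$, we may take $\hat S^{\rm base}=S$.

Given $V$, both $S$ and $\hat S^{\rm stab}$ have size $K$ and inclusion probabilities $x_{\hat\mu}(V)$. This proves the identity in part 1. Its consequences follow by summation; for example,
$$FDR(R)=\sum_{j\in N}\sum_{k\ge1}\frac{\mathbb P(|R|=k,\ j\in R)}{k}.$$

Part 2 is trivial for $\ell=0$. If $K\le\ell$, then $\hat S^{\rm stab}=W=S$. So condition also on $K=k>\ell\ge1$, and put
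$$F=FDP(S),\quad F_W=FDP(W),\quad \bar F=\mathbb E(F\mid V),\quad \hat F=FDP(\hat S^{\rm stab}).$$
Hoeffding's (1963) bound for sampling without replacement gives $\mathbb Ee^{s(F_W-F)}\le e^{s^2/(8\ell)}$ for all real $s$. By Jensen's inequality conditional on $V$, the same bound holds for $\bar F-F_W$. Cauchy–Schwarz then gives $\mathbb Ee^{s(\bar F-F)}\le e^{s^2/(2\ell)}$.

Given $(V,S)$, the variable $k\hat F$ is a sum of at most $k$ independent Bernoulli variables, and its mean is $k\bar F$. Hence $\mathbb E\{e^{s(\hat F-\bar F)}\mid V,S\}\le e^{s^2/(8k)}$. Combining the bounds gives $\mathbb Ee^{s(\hat F-F)}\le e^{5s^2/(8\ell)}$, and the Chernoff bound proves part 2. ∎

### S2 Proof of Theorem 2

Put $r=n-m$. For $d=1$, a bound comparable to the next lemma is Theorem 10 of Soloff, Barber and Willett (2024b). The monotonicity used in its proof is a special case of an entropy inequality of Cryan, Guo and Mousa (2021); we include the argument.

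**Lemma S1.** *For every $D$ and $0\le d\le r$,*
$$\mathbb E_T\,\mathrm{KL}\big(Q_{\mu_{D_{-T}}}\,\|\,Q_{\mu_D}\big)\le\frac dr\,(\ell+2)\log(p+1).$$

**Proof.** Perform one run on $D$ and let $U=(V,J)$. This variable takes at most $1+p^{\ell+2}\le(p+1)^{\ell+2}$ values. List the $r$ unused indices in random order as $O_1,\dots,O_r$.

The set $T=\{O_1,\dots,O_d\}$ is uniform. Given $T$, the run is distributed as a run on $D_{-T}$. The left side of the lemma is therefore the mutual information
$$I(U;O_1,\dots,O_d)=\sum_{t\le d}a_t,\qquad a_t=I(U;O_t\mid O_1,\dots,O_{t-1}).$$

We claim that $a_t\le a_{t+1}$. Condition on $O_1,\dots,O_{t-1}$. The pair $(O_t,O_{t+1})$ then has the uniform law $\lambda_2$ on ordered pairs of distinct elements among the $n'=n-t+1$ remaining indices. Let $\lambda_1$ be its marginal. Given $U$ as well, the pair has a symmetric law $\zeta_2$, with marginal $\zeta_1$. Thus
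$$a_t=\mathbb E\,\mathrm{KL}(\zeta_1\|\lambda_1),\qquad a_t+a_{t+1}=\mathbb E\,\mathrm{KL}(\zeta_2\|\lambda_2).$$
Put $f=n'\zeta_1$. Since $\sum_if(i)=n'$, we have $\sum_if(i)^2\ge n'$, and so
$$\mathbb E_{\lambda_2}f(i)f(i')=\frac{n'^2-\sum_if(i)^2}{n'(n'-1)}\le1.$$
The variational formula for KL divergence, applied to $\log\{f(i)f(i')\}$, gives $\mathrm{KL}(\zeta_2\|\lambda_2)\ge2\,\mathrm{KL}(\zeta_1\|\lambda_1)$. This proves the claim.

It follows that $\sum_{t\le d}a_t\le(d/r)\sum_{t\le r}a_t$. The last sum is at most the entropy of $U$. ∎

**Proof of Theorem 2.** We first bound the Monte Carlo error. For a value $z=(k,w,j)$ of $(V,J)$, the probability $Q_{\hat\mu}(z)$ is an average of $M$ i.i.d. variables with mean $Q_{\mu_D}(z)$. They lie in $[0,c_z]$, where $c_z=1/(k\vee1)$. Hence the variance of $Q_{\hat\mu}(z)$ is at most $c_zQ_{\mu_D}(z)/M$. Also,
$$\sum_zc_z\le1+p^{\ell+1}\sum_{k=1}^p\frac1k\le2p^{\ell+1}\log(ep).$$
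By Cauchy–Schwarz,
$$\mathbb E\,\mathrm{TV}(Q_{\hat\mu},Q_{\mu_D})\le\frac12\sum_z\sqrt{\frac{c_zQ_{\mu_D}(z)}M}\le\frac12\sqrt{\frac{2p^{\ell+1}\log(ep)}M}.$$
The same bound holds on $D_{-T}$.

Pinsker's inequality, Jensen's inequality and Lemma S1 give
$$\mathbb E_T\,\mathrm{TV}(Q_{\mu_D},Q_{\mu_{D_{-T}}})\le\sqrt{\frac{(\ell+2)d\log(p+1)}{2r}}.$$
The runs and $T$ are independent of $\omega$. Apply Lemma 1 to the two empirical laws, and then use the triangle inequality for total variation. ∎

### S3 Proofs of Theorem 3 and Corollary 1

We construct a model in which a measurement can be read only when a particular group of individuals is present in the sample. With groups of size about $n/r$, deleting $d$ individuals destroys about a fraction $d/r$ of the measurements. A valid discovery must be correlated with the noise in these measurements, so it must often change when they are lost.

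**Step 1: the model.** Put
$$r=n-m,\qquad b=\lfloor\log_2p\rfloor,\qquad g=\max\{1,\lfloor m/(2r)\rfloor\},\qquad L=\binom ng,\qquad L_m=\binom mg.$$
Then $g\ge n/(8r)$. A union bound gives $L_m/L\ge1-gr/n\ge1/2$. The fraction $\gamma$ of $g$-subsets of $[n]$ that meet a given $d$-subset satisfies
$$\gamma\ge1-e^{-dg/n}\ge\tfrac1{16}\min\{1,d/r\}.\tag{2}$$

Assign a vector $\sigma_j\in\{-1,1\}^b$ to each $j\in[p]$ so that every sign vector is used, and put $\sigma_0=0$. Let $\tau>0$ be a small constant depending only on $q$, and put $\nu^2=\tau^2L_m$. Take a population of $n_*>n$ individuals, and put $\delta=n^2/n_*$. We choose $n_*$ last, so $\delta$ can be made as small as needed.

We generate $P$ from a prior. Draw $\theta\sim N(0,I_b)$. For every $g$-subset $s$ of the population, put
$$X_s=\theta+\nu\xi_s,$$
where the $\xi_s\sim N(0,I_b)$ are independent of one another and of $\theta$. For the whole population $s=[n_*]$, put $X_s=\theta$.

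For each of these sets $s$, independently, give every member of $s$ a *share* in $[0,1)^b$. The shares are uniform subject to summing to $\Phi(X_s)$ modulo 1, where the standard normal distribution function $\Phi$ acts coordinatewise. The *record* of an individual consists of its label and all its shares. Let $P$ be the uniform distribution on the $n_*$ records. Then $P$ determines $\theta$, and we define
$$N(P)=\{j:\langle\sigma_j,\theta\rangle\le\tfrac34\|\theta\|_1\}.$$

Any proper subcollection of the shares of $X_s$ is uniform and independent of $X_s$. Consequently, the records of a fixed set $I$ of at most $n$ individuals have the following property.

> (∗) They determine $(X_s)_{s\subseteq I}$. They are a function of these vectors and of uniform variables independent of $\theta$ and of all the $\xi_s$.

**Step 2: the base procedure.** If the $m$ labels are distinct, let $\hat\theta$ be the average of the $L_m$ readable vectors $X_s$. If also $\|\hat\theta\|_1\ge\sqrt\tau\,b$, select the smallest $j$ with $\sigma_j=\mathrm{sign}(\hat\theta)$. In all other cases select nothing.

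Under the prior, given $\theta$ and distinct labels, $e=\hat\theta-\theta\sim N(0,\tau^2I_b)$. We have
$$\|\theta\|_1-\langle\mathrm{sign}(\hat\theta),\theta\rangle\le2\|e\|_1.$$
A false discovery therefore implies $\|\theta\|_1\le8\|e\|_1$, and hence $\sqrt\tau\,b\le\|\hat\theta\|_1\le9\|e\|_1$. For small $\tau$, Markov's inequality gives
$$\mathbb E\{FDR_P(\hat S^{\rm base})\mid\theta\}\le9\sqrt\tau\le q/2.$$

Two independent samples of size $m$ from $P$ have disjoint labels with probability at least $1-\delta$. Given $\theta$ and disjoint labels, their outputs are independent. Thus $\mathrm{Var}\{FDR_P(\hat S^{\rm base})\mid\theta\}\le\delta$.

Let $\mathcal P$ consist of the distributions of the above form for which the base procedure has FDR at most $q$. By Chebyshev's inequality,
$$\mathbb P(P\notin\mathcal P)\le4\delta/q^2.\tag{3}$$

Under the prior and given distinct labels, the coordinates of $\hat\theta$ are $N(0,1+\tau^2)$. If $\|\hat\theta\|_1<\sqrt\tau\,b$, at least half of them are smaller than $2\sqrt\tau$ in absolute value. Each coordinate has this property with probability at most $2\sqrt\tau$. Markov's inequality gives
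$$\mathbb P(\hat S^{\rm base}=\emptyset)\le4\sqrt\tau+\delta.\tag{4}$$

**Step 3: discoveries correlate with $\theta$.** Let $R$ satisfy (1). Draw $J$ uniformly from $R(D,\omega)$, with $J=0$ if this set is empty. For $P\in\mathcal P$, the feature $J$ is null with probability at most $1/5$. It is a true discovery with probability at least $\frac12\mathbb P_P(\hat S^{\rm base}\ne\emptyset)-\frac15$.

Always $|\langle\sigma_J,\theta\rangle|\le\|\theta\|_1$. Since $\frac34(\frac12-\frac15)-\frac15=\frac1{40}$, every $P$ satisfies
$$\mathbb E\{\langle\sigma_J,\theta\rangle\mid P\}\ge\|\theta\|_1\Big\{\tfrac1{40}-\mathbb P_P(\hat S^{\rm base}=\emptyset)-2\cdot\mathbf 1(P\notin\mathcal P)\Big\}.$$
Now $\mathbb E\|\theta\|_1=b\sqrt{2/\pi}$ and $\mathbb E\|\theta\|_1^2\le b^2$. By Cauchy–Schwarz, (3) and (4),
$$\mathbb E\langle\sigma_J,\theta\rangle\ge b\Big\{\tfrac1{40}\sqrt{2/\pi}-\sqrt{4\sqrt\tau+\delta}-4\sqrt\delta/q\Big\}.$$

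Let $\mathcal E$ be the event that the $n$ labels are distinct. It is independent of $P$ and has probability at least $1-\delta$, so its complement contributes at most $b\delta$ in absolute value. Taking $\tau$ and then $\delta$ small gives
$$\mathbb E\{\langle\sigma_J,\theta\rangle\mid\mathcal E\}\ge b/100.\tag{5}$$
In Steps 4 and 5 we condition on $\mathcal E$ and index the readable vectors by the $g$-subsets of sample positions.

**Step 4: discoveries correlate with the deleted noise.** Let $\bar X$ be the average of the $L$ readable vectors, and put $\tau_n^2=\nu^2/L\ge\tau^2/2$. By (∗) and Gaussian conjugacy,
$$\mathbb E(\theta\mid D,\omega,J)=\bar X/(1+\tau_n^2).$$
Hence $\mathbb E\langle\sigma_J,\bar X-\theta\rangle=\tau_n^2\,\mathbb E\langle\sigma_J,\theta\rangle$. Equivalently,
$$\mathbb E\Big\langle\sigma_J,\sum_{s}\xi_s\Big\rangle=\nu\,\mathbb E\langle\sigma_J,\theta\rangle,$$
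where the sum is over the $L$ readable sets.

Let $\mathcal H$ be the family of $\gamma L$ readable sets that meet $T$, and define
$$G_j=(b\gamma L)^{-1/2}\Big\langle\sigma_j,\sum_{s\in\mathcal H}\xi_s\Big\rangle,\qquad\kappa=\sqrt{\gamma b}.$$
Given $T$, we have $G_j\sim N(0,1)$ for each fixed $j\ge1$, and $G_0=0$. The set $T$ is independent of $(J,\xi)$, and each $s$ lies in $\mathcal H$ with probability $\gamma$. By (5),
$$\mathbb EG_J=\sqrt{\gamma/b}\;\tau_n\,\mathbb E\langle\sigma_J,\theta\rangle\ge c_0\kappa,\qquad c_0=\tau/150.\tag{6}$$

**Step 5: passing to a bounded statistic.** Order the $L$ sets $s$ in a fixed way. The $\xi_s$ are independent, so for any fixed family $\mathcal H$ the chain rule gives
$$I(J;\xi_{\mathcal H})\le\sum_{s\in\mathcal H}I(J;\xi_s\mid\xi_{s'},\,s'<s).$$
Averaging over $T$,
$$\mathbb E_T\,I(J;\xi_{\mathcal H})\le\gamma\,I(J;\xi)\le\gamma\log(p+1)\le2\kappa^2.\tag{7}$$

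Put $\lambda=8\kappa/c_0$, $h_0=(32/c_0^2)^{1/3}$ and $h=\lambda+h_0$. Let $\varphi(x)=\max\{-h,\min(x,h)\}$ and $\psi(x)=x-\varphi(x)$. Let $Y\sim N(0,1)$. Its density at $h+x$ is at most $(2\pi)^{-1/2}e^{-hx}$ for $x\ge0$. Since $\psi$ is odd and $\cosh x\le1+x^2e^{|x|}/2$,
$$1\le\mathbb Ee^{\lambda\psi(Y)}\le1+\frac{\lambda^2}{\sqrt{2\pi}}\int_0^\infty x^2e^{-h_0x}\,dx\le1+\frac{\lambda^2}{h_0^3}.$$

For each $T$, apply the variational formula for KL divergence to $\lambda\psi(G_J)$, comparing the joint law of $(J,\xi_{\mathcal H})$ with the product of its marginals. Averaging over $T$ and using (7),
$$\mathbb E\psi(G_J)\le\frac{2\kappa^2}\lambda+\frac\lambda{h_0^3}=\frac{c_0\kappa}2.$$
Together with (6), this gives $\mathbb E\varphi(G_J)\ge c_0\kappa/2$.

Now draw $J'$ uniformly from $R'=R(D_{-T},\omega)$, with $J'=0$ if $R'$ is empty. By (∗), given $T$, the variable $J'$ is independent of $\xi_{\mathcal H}$. Since $\varphi$ is odd, $\mathbb E\varphi(G_{J'})=0$.

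Write $u_A=\mathbf 1_A/(|A|\vee1)$. For nonempty $A$ and $B$,
$$\|u_A-u_B\|_1=2\Big(1-\frac{|A\cap B|}{|A|\vee|B|}\Big)\le2\rho(A,B).$$
The bound $\|u_A-u_B\|_1\le2\rho(A,B)$ also holds when either set is empty. With $R=R(D,\omega)$, we obtain
$$\frac{c_0\kappa}2\le\mathbb E\sum_{j=1}^p\{u_R(j)-u_{R'}(j)\}\,\varphi(G_j)\le2h\,\mathbb E\rho(R,R').$$
Therefore, for a constant $c>0$ depending only on $q$,
$$\mathbb E\{\rho(R,R')\mid\mathcal E\}\ge\frac{c_0\kappa}{4(8\kappa/c_0+h_0)}\ge c\min\{1,\kappa\}.$$

**Step 6: conclusion.** Remove the conditioning on $\mathcal E$ and use (3). This gives
$$\sup_{P\in\mathcal P}\mathbb E_P\,\mathrm{Ins}_d(R;D)\ge(1-\delta)\,c\min\{1,\kappa\}-4\delta/q^2.$$
Choose $n_*$ so large that the right side is at least $(c/2)\min\{1,\kappa\}$. This choice does not depend on $R$. Theorem 3 follows from (2) and $b\ge\max\{1,\frac12\log p\}$. ∎

**Proof of Corollary 1.** Parts 1 and 2 follow from Theorems 2 and 3. For part 3, take
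$$n-m=\big\lceil\sqrt{nd\log p}\,\big\rceil,\qquad\ell=\big\lfloor\{n/(d\log p)\}^{1/4}\big\rfloor,\qquad M\ge np^{\ell+1}\log(ep).$$
Then $d\le n-m=o(n)$ for large $n$, and $\ell\to\infty$. Both terms in Theorem 2 tend to zero, and Theorem 1 gives the remaining claims. ∎
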